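\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]

\begin{document}

\title{On the Limits of the Symmetrized Pearson Test in AR(1) with Process-Dependent Outliers: a Logarithmic Gain near the Unit Root}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}

A stationary AR(1) process with unknown mean and unknown coefficient $\beta$ is observed up to time $n$. At most $\gamma\sqrt n$ observations, $\gamma\ge1$, are replaced by outliers, which may depend on the process. We test $H_0\colon G=G_0$ for the innovation law against $G=(1-\rho n^{-1/2})G_0+\rho n^{-1/2}H$. For symmetric, sufficiently regular $G_0\ne H$ with finite third moments, we prove that the smallest $\rho$ detectable as $n\to\infty$ is
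$$
\frac{\gamma}{1+|\tau|\ln\min\{\gamma,(1-|\beta|)^{-1}\}}
$$
up to factors free of $\gamma$ and $\beta$. Here $\tau$ is the relative difference of the variances of $H$ and $G_0$. Boldin's symmetrized Pearson test, with cells that distinguish $H$ from $G_0$, needs $\rho$ of order $\gamma$. Its order is therefore optimal uniformly in $\gamma$ and $\beta$ if and only if $\tau=0$. The better test for $\tau\neq0$ is not in closed form. It rests on a result about Gaussian random walks of length $N$: if their scales differ by a factor $e^s$, $0<s\le1$, then under the best coupling they disagree on an expected fraction of times of order $\min(1,s\ln N)$.

\section{Introduction and statement of the problem}

Let $\{v_t\}$ be the stationary solution of
\begin{equation}\label{ar}
v_t=\beta v_{t-1}+\nu+\e_t,\qquad t\in\mathbb Z.
\end{equation}
The parameters $|\beta|<1$ and $\nu\in\R$ are unknown. The innovations $\e_t$ are i.i.d.\ and centered, with distribution function (d.f.) $G$. The data are
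\begin{equation}\label{obs}
y_t=v_t+z_t\xi_t,\qquad z_t\in\{0,1\},\quad t=0,\dots,n.
\end{equation}
Boldin \cite{B1} takes the $z_t$ i.i.d.\ with mean $\gamma n^{-1/2}$ and the $\xi_t$ i.i.d.\ with an arbitrary law $\Pi$, all independent of each other and of $\{v_t\}$. We call this the \emph{independent scheme}. Here we keep the number of outliers but drop independence, as the general model of Martin and Yohai \cite{MY} allows. A \emph{contamination of intensity $\gamma$} is any random vector $y$, defined jointly with $\{v_t\}$, for which
\begin{equation}\label{cont}
\#\{t\colon y_t\ne v_t\}\le\gamma\sqrt n .
\end{equation}
The independent scheme with any smaller fixed intensity satisfies \eqref{cont} with probability tending to one.

Let $G_0$ be a known symmetric d.f., normalized to have variance one. The hypothesis and the alternative are
\begin{equation}\label{alt}
H_0\colon G=G_0,\qquad H_{1n}(\rho)\colon G=A:=(1-r)G_0+rH,\quad r=\rho n^{-1/2}\in[0,1].
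\end{equation}

For this problem Boldin \cite{B1} found the limiting power of a symmetrized Pearson test and proved that it is stable as $\gamma\to0$, uniformly in $\Pi$. Results of the same kind are known for zero mean \cite{BP}, for testing normality \cite{B2} and for testing symmetry \cite{BS}. They concern particular tests. We ask how large $\gamma$ may be, compared with $\rho$, for the best test.

One outlier spoils at most two residuals. For this reason the Pearson test, with an enlarged critical value, works under \eqref{cont} once $\rho\ge C\gamma$, $\gamma\ge1$, and $C$ does not depend on $\beta$. One might expect this order to be final, as it is for location and scale in Huber's model for independent data (see \cite{CGR}). It is not. Put
\begin{equation}\label{kappa}
\tau=\int x^2\,dH-1,\qquad L=\frac1{1-|\beta|},\qquad \Lambda=\ln\min(\gamma,L).
\end{equation}
Under the symmetry, moment and smoothness Conditions (i)--(iii) below, with $H\ne G_0$ and $\gamma\ge1$, we show that the detection boundary has the order
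\begin{equation}\label{bd}
\rho\asymp\frac{\gamma}{1+|\tau|\Lambda}.
\end{equation}
Thus strong dependence improves the order of the boundary when the variance changes, and only then. The two bounds that produce the logarithm hold for finite $n$. They show that near the unit root, for $\tau\ne0$, a weight $r$ of order $1/\ln n$ can be detected even if a small fixed \emph{fraction} of the sample is replaced arbitrarily.

The reason is as follows. A change of variance is equally visible at every time scale up to $L$, and outliers must be spent separately at each scale to hide it. Other changes of $G$ fade at long scales by the central limit theorem. Scales longer than $\gamma^2$ contain too little data to matter.

The closest rate known to us concerns independent Gaussian data with sparse mean shifts that do not depend on the noise. There the variance can be estimated with error of order $n^{-1/2}\gamma/\ln(1+\gamma)$ by a Fourier method \cite{CCNT,KG}. That gain is lost under \eqref{cont}, as \eqref{bd} with $\beta=0$ shows. Filtering under adversarial values at random times is studied in \cite{CKMY}.

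We use several known ideas. The expected fraction of disagreements under the best coupling is Ornstein's distance \cite{O}. Transport distances of this type give lower bounds against data manipulation in \cite{ASZ}. Coupling by successive midpoints follows Koml\'os, Major and Tusn\'ady \cite{KMT}. Couplings that postpone the \emph{first} disagreement, a different problem, are treated in \cite{EKRR}. The step we believe to be new is Lemma 2.4, which shows that the costs of different scales add up.

Our results have three limits. We treat first order autoregression only. The lower bound uses outliers that depend on the process, and we do not claim it for the independent scheme. The tests use the bound $\gamma$, and the improved test is defined through an optimal transport problem; it establishes the attainable order and is not proposed for practice.

Section 2 contains the statements and proofs. The principal ones are Theorems 2.1--2.3, and \eqref{bd} is Corollary 2.1.

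\section{Main results}

\subsection{Coupling of autoregressions and the lower bound}

We use the following assumptions.

\medskip
{\bf Condition (i).} $G_0$ and $H$ are symmetric about zero and have finite third absolute moments. The variance of $G_0$ is one.

{\bf Condition (ii).} $G_0$ has an absolutely continuous density $g_0$, and $\int(1+x^2)(g_0')^2/g_0\,dx<\infty$.
\medskip

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $G_0$ and $H$ and may change from line to line. Total variation distance is denoted by $\TV$. For a signed measure on $\R$, or its density, put $\|\lambda\|=\int(1+|x|)\,d|\lambda|$. This norm is submultiplicative under convolution, and a shift by $z$ multiplies it by at most $1+|z|$.

In all lemmas $r\le1/2$. Put
$$
\sigma^2=1+r\tau,\qquad G_\sigma(x)=G_0(x/\sigma).
$$
Then $1/2\le\sigma^2\le C$ and $cr|\tau|\le|\ln\sigma|\le Cr|\tau|$. The laws $A$ and $G_\sigma$ have the same first two moments. Consequently, for a $C^2$ function $\psi$ on $\R$ with values in a Banach space,
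\begin{equation}\label{zeta}
\|\psi'(x)-\psi'(0)-x\psi''(0)\|\le Kx^2\ \ \text{for all }x
\quad\Longrightarrow\quad
\Bigl\|\int\psi\,d(A-G_\sigma)\Bigr\|\le CKr .
\end{equation}
Indeed, we may subtract from $\psi$ its Taylor polynomial of degree two. Then $\psi(0)=0$ and $\|\psi(x)-\psi(x')\|\le K|x^3-x'^3|$, while the integral equals $r\int\psi\,d(H-G_0)+\int[\psi(x)-\psi(\sigma x)]\,dG_0$.

The parameter $\nu$ only shifts the process, so in this subsection we set $\nu=0$. Let $B_h^2=\sum_{i=0}^{h-1}\beta^{2i}$, and let $\lambda_h(G)$ be the law of $B_h^{-1}\sum_{i=0}^{h-1}\beta^i\e_i$ for $\e_i\sim G$. The values of a process at the multiples of $\ell$ form its \emph{$\ell$-skeleton}.

\begin{Lemma}
Let $v,v'$ obey \eqref{ar} for $1\le t\le q\ell$, where $\ell=2^k$, with the same $\beta\in[-1,1]$. Let their innovations have laws $G,G'$ and be independent of the respective initial values. Every coupling of the $\ell$-skeletons extends to a coupling of the processes such that, for $i\ell\le t\le(i+1)\ell$,
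$$
\Prob\bigl(v_t\ne v_t',\ v_{i\ell}=v'_{i\ell},\ v_{(i+1)\ell}=v'_{(i+1)\ell}\bigr)\le4\sum_{j=0}^{k-1}d_{2^j},
\qquad d_h=\TV(\lambda_h(G),\lambda_h(G')).
$$
\end{Lemma}

\begin{proof}
Suppose the $2h$-skeletons have been coupled, and let $t$ be an odd multiple of $h$. Put
$$
U_1=v_t-\beta^hv_{t-h},\quad U_2=v_{t+h}-\beta^hv_t,\quad W=\beta^hU_1+U_2=v_{t+h}-\beta^{2h}v_{t-h}.
$$
Let $K(\cdot|w)$ be the conditional law of $U_1$ given $W=w$, and define the primed objects in the same way. Given the $2h$-skeleton of $v$, the variables $U_1$ for different $t$ are independent with laws $K(\cdot|W)$. So we may draw $(U_1,U_1')$, independently for different $t$, from a maximal coupling of $K(\cdot|W)$ and $K'(\cdot|W')$. This couples the $h$-skeletons.

If the processes agree at $t\pm h$, then $W=W'$. Hence the probability that they agree at $t\pm h$ but not at $t$ is at most
$$
\E\,\TV\bigl(K(\cdot|W),K'(\cdot|W)\bigr)\le\TV\bigl((U_1,W),(U_1',W')\bigr)+\TV(W,W')\le4d_h .
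$$
On the event in the lemma, such a failure occurs in one of $k$ nested dyadic intervals containing the given time.
\end{proof}

\begin{Lemma}
Under Conditions (i)--(ii) the following hold for $|\beta|<1$ and $h\ge1$.

(a) The density $p$ of $\lambda_h(G_\sigma)$ satisfies $\|p(\cdot-z)-p\|\le C_1|z|$ for all $z$.

(b) Both $\|\lambda_h(G_\sigma)-\lambda_h(G_0)\|$ and the Hellinger distance between these laws are at most $Cr|\tau|$.

(c) Let $D=2\max(1,\ln(2C_1))$. If $h\le DL$, then $\|\lambda_h(A)-\lambda_h(G_\sigma)\|\le Crh^{-1/2}$.
\end{Lemma}

\begin{proof}
We start with the score projection argument of Stam \cite{St}. Let $Z=\sum a_j\e_j$ be a finite sum with $\e_j\sim G_0$ and $c\le a^2:=\sum a_j^2\le C$. Put $\varrho=-g_0'/g_0$ and $\bar\varrho=a^{-2}\sum a_j\varrho(\e_j)$. Integration by parts gives $\E\psi'(Z)=\E\psi(Z)\bar\varrho$ for smooth compactly supported $\psi$. So the density $p$ of $Z$ is absolutely continuous, and $p'(x)=-p(x)\E(\bar\varrho\,|Z=x)$. Since $\e_j$ and $\varrho(\e_j)$ are centered,
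$$
\E\bar\varrho^2=a^{-2}\E\varrho^2(\e_1),\qquad \E Z^2\bar\varrho^2\le\E\e_1^2\varrho^2(\e_1)+3\E\varrho^2(\e_1).
$$
The Jensen and Cauchy--Schwarz inequalities now give
\begin{equation}\label{fish}
\int(1+x^2)\frac{(p')^2}{p}\,dx\le C,\qquad \|p\|+\|p'\|+\|xp'\|\le C.
\end{equation}

Part (a) follows from the bound on $\|p'\|$ if $|z|\le1$, and from the bound on $\|p\|$ otherwise. For (b), let $p$ be the density of $\lambda_h(G_0)$ and $p_u(x)=e^{-u}p(e^{-u}x)$. By \eqref{fish}, $\|\partial_up_u\|$ and the Fisher information of this family are bounded for $u$ between $0$ and $\ln\sigma$. Integration in $u$ proves (b).

For (c), note that $B_h^2\ge(1-e^{-2h/L})L/2\ge ch$. So the weights $a_i=\beta^i/B_h$ satisfy $\sum a_i^2=1$ and $a_i^2\le C/h$. Replacing the summands one at a time, we obtain
$$
\lambda_h(A)-\lambda_h(G_\sigma)=\sum_{i=0}^{h-1}\Delta_i*R_i .
$$
Here $\Delta_i$ is the image of $A-G_\sigma$ under $x\mapsto a_ix$, and $R_i$ is the law of $\sum_{j\ne i}a_j\e_j$ with $\e_j\sim A$ for $j<i$ and $\e_j\sim G_\sigma$ for $j>i$. By (b) with $h=1$ we have $\|\Delta_i\|\le Cr$.

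Condition on the set $\omega$ of those $j<i$ for which $\e_j$ is drawn from the component $H$ of $A$. The conditional law $R_i^\omega$ has a bounded second moment, so always $\|\Delta_i*R_i^\omega\|\le Cr$. This proves (c) for bounded $h$, and we may assume that all $a_j^2\le1/30$.

By Hoeffding's inequality, the sum of $a_j^2$ over $j\notin\omega\cup\{i\}$ is at least $1/4$, except with probability $e^{-ch}$. In that case these indices contain three disjoint groups, each with $\sum a_j^2\ge1/20$. Hence $R_i^\omega$ has a density $\bar p$ which is a convolution of three densities satisfying \eqref{fish} and a law with bounded second moment. Therefore $\|\bar p^{(k)}\|\le C$ for $k\le3$, and
$$
\|\bar p'(\cdot-z)-\bar p'+z\bar p''\|\le Cz^2 .
$$
(Use Taylor's formula for $|z|\le1$ and the triangle inequality for $|z|>1$.) Now \eqref{zeta} with $\psi(x)=\bar p(\cdot-a_ix)$ gives $\|\Delta_i*R_i^\omega\|\le Cr|a_i|^3$. The total is at most $Cr\sum_i(|a_i|^3+e^{-ch})\le Crh^{-1/2}$.
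\end{proof}

From now on $v,v',v''$ denote the stationary processes with innovation laws $A,G_\sigma,G_0$, respectively.

\begin{Lemma}
Under Conditions (i)--(ii) there are couplings of $v$ with $v'$ and of $v'$ with $v''$ such that, for $0\le t\le n$,
$$
\Prob(v_t\ne v_t')\le Cr,\qquad \Prob(v_t'\ne v_t'')\le Cr|\tau|(1+\ln L),\qquad \Prob(v_0'\ne v_0'')\le Cr|\tau| .
$$
\end{Lemma}

\begin{proof}
Take $\ell=2^k\in(DL/2,DL]$. Then $b=\beta^\ell$ satisfies $C_1|b|\le1/2$. The chains $X_i=v_{i\ell}/B_\ell$ and $X_i'=v'_{i\ell}/B_\ell$ are autoregressions with coefficient $b$ and innovation laws $\lambda_\ell(A)$ and $\lambda_\ell(G_\sigma)$. Let $\delta$ be the norm of the difference of these laws.

Start the chains from independent stationary values at a negative time, and couple each transition maximally. A maximal coupling $(U,U')$ of two laws $\lambda,\lambda'$ satisfies $\Prob(U\ne U')+\E|U-U'|\le\|\lambda-\lambda'\|$. Apply this conditionally to $X_{i+1}-bX_i$ and $X'_{i+1}-bX_i$. By Lemma 2.2(a), the numbers $e_i=\Prob(X_i\ne X_i')+\E|X_i-X_i'|$ satisfy
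$$
e_{i+1}\le\delta+C_1|b|\,\E|X_i-X_i'|\le\delta+e_i/2 .
$$
If the start is early enough, then $e_i\le3\delta$ for all $i\ge0$. (If $\delta=0$, take identical skeletons.) Lemmas 2.1 and 2.2(c) give $\Prob(v_t\ne v_t')\le6\delta+Cr\sum_j2^{-j/2}\le Cr$.

The same argument applies with $v''$ in place of $v$. By Lemma 2.2(b), $\delta$ and each of the $k\le C(1+\ln L)$ terms in Lemma 2.1 are then at most $Cr|\tau|$.
\end{proof}

\begin{Th}
Let Conditions (i)--(ii) hold, and let $1\le\gamma\le\sqrt n$, $0\le\rho\le\sqrt n$, $|\beta|<1$, $\nu\in\R$. Under $H_{1n}(\rho)$ there is a contamination $y$ of intensity $\gamma$ whose law is within total variation distance
\begin{equation}\label{low}
C\,\frac{\rho\,(1+|\tau|\Lambda)}{\gamma}
\end{equation}
of the law of the uncontaminated sample under $H_0$ with the same $\beta,\nu$. Hence the worst-case power of any test exceeds its level by at most \eqref{low}, even if $\beta$ and $\nu$ are known. If the hypothesis specifies $G_0$ only up to scale, the same holds with the bound $C\rho/\gamma$.
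\end{Th}

\begin{proof}
If $r>1/2$, then $\rho/\gamma>1/2$ and there is nothing to prove. Let $r\le1/2$. We first couple $v'$ and $v''$ so that, for some event $\Omega$ and all $0\le t\le n$,
\begin{equation}\label{om}
\Prob(\Omega^c)\le C\rho|\tau|/\gamma,\qquad \Prob(v_t'\ne v_t'',\ \Omega)\le Cr|\tau|(1+\Lambda).
\end{equation}
If $L\le\gamma$, this is Lemma 2.3, with $\Omega$ the certain event.

If $L>\gamma$, take $\ell=2^k\in[\gamma^2,2\gamma^2)$ and $q=\lceil n/\ell\rceil\le2n/\gamma^2$. The $\ell$-skeleton on $[0,q\ell]$ is a function of the initial value and $q$ further independent variables with law $\lambda_\ell$. Use Lemma 2.3 for the initial value. For the other variables use Lemma 2.2(b) and the subadditivity of the squared Hellinger distance. It follows that the two skeletons are within total variation distance $Cr|\tau|(1+\sqrt q)\le C\rho|\tau|/\gamma$. Couple them maximally, let $\Omega$ be the event that they coincide, and apply Lemma 2.1. This gives \eqref{om}.

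Glue this coupling along $v'$ to the coupling of $v$ and $v'$ from Lemma 2.3. The number $Z$ of times $t\le n$ with $v_t\ne v_t''$ satisfies $\E ZI(\Omega)\le Cnr(1+|\tau|\Lambda)$. Put $y=v''$ if $Z\le\gamma\sqrt n$, and $y=v$ otherwise. Then \eqref{cont} holds, and by Markov's inequality $\Prob(y\ne v'')$ is bounded by \eqref{low}. If the scale is free, use $v'$ instead of $v''$.
\end{proof}

\subsection{The distance between two Gaussian random walks}

To show that the logarithm in \eqref{low} is needed, we must rule out all better couplings. In this subsection the constants are absolute.

Let $S=(S_1,\dots,S_N)$, $N\ge2$, be a random walk with standard normal steps and $S_0=0$. For $0<s\le1$ let
$$
\bar d_N(s)=\inf\frac1N\sum_{t=1}^N\Prob(S_t\ne S_t'),
$$
where the infimum is over all couplings of $S$ with a vector $S'$ distributed as $e^sS$.

Apply Lemma 2.1 with $\beta=1$, $q=1$ and $\ell=2^k\in[N,2N)$, coupling the values at time $\ell$ maximally. Here $d_h\le Cs$ for every $h$, so
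\begin{equation}\label{rwup}
\bar d_N(s)\le Cs\ln N .
\end{equation}

For the opposite bound we use a smaller cost. Put
$$
d(x,x')=\frac1N\sum_{t=1}^N\min(1,|x_t-x_t'|),\qquad w_N(s)=\inf\E\,d(X,X').
$$
This infimum is over pairs of random vectors in $\R^N$ such that $X$ has i.i.d.\ $N(0,1)$ increments and $X'$ has i.i.d.\ $N(0,e^{2s})$ increments. The first coordinates are arbitrary and may depend on the increments. Clearly $w_N(s)\le\bar d_N(s)$.

Let $\mathcal F_N$ be the class of functions $f$ on $\R^N$ that are invariant under a common shift of all coordinates and satisfy $f(0)=0$ and $|f(x)-f(x')|\le d(x,x')$. Then
\begin{equation}\label{dual}
w_N(s)=\max_{f\in\mathcal F_N}\,[\phi_f(s)-\phi_f(0)],\qquad \phi_f(u):=\E f(e^uS).
\end{equation}
This is the Kantorovich--Rubinstein theorem \cite[Theorem 1.14]{V} on the space of increments, with the bounded continuous metric $\min_a d(x,x'+a\bm 1)$. The minimum is attained at one of the points $a=x_t-x_t'$, so a coupling of increments lifts measurably to a pair $(X,X')$. The maximum in \eqref{dual} is attained by the Arzel\`a--Ascoli theorem.

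We record four simple facts:
\begin{align}
&|\phi_f(u)-\phi_f(u')|\le C|u-u'|\ln N\quad\text{for }f\in\mathcal F_N,\label{lip}\\
&w_{N'}(s)\ge w_N(s)/2\quad\text{for }N'\ge N,\label{mon}\\
&w_N(s/4)\ge e^{-s}w_N(s)/4,\label{sub}\\
&w_2(s)\ge b_0\quad\text{for }1/4\le s\le1,\ \text{with a constant }b_0\in(0,1/4).\label{base}
\end{align}
Inequality \eqref{lip} follows from \eqref{rwup}, because a common rescaling preserves equality of coordinates. For \eqref{mon}, cut out $\lfloor N'/N\rfloor$ disjoint blocks of length $N$. For \eqref{sub}, note that $e^{-s}f(e^u\,\cdot)\in\mathcal F_N$ when $0\le u\le s$, and split $[0,s]$ into four equal parts. For \eqref{base}, take $f(x)=(1-\cos(x_2-x_1))/4$.

The next lemma says that short and long scales must be paid for separately.

\begin{Lemma}
For $0<s\le1$, integers $N\ge2$, $q\ge1$, and $N'=N^2q^4$,
$$
1-w_{N'}(s)\le(1-w_N(s))^2+17/q .
$$
\end{Lemma}

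\begin{proof}
Write $w=w_N(s)$, and let $(X,X')$ be any pair in the definition of $w_{N'}(s)$. Divide the time interval into segments of length $\ell=Nq^2$. Call a segment \emph{separated} if $|X_t-X_t'|\ge1$ at all its points. Let $\pi$ be the expected fraction of separated segments.

\emph{Short scales.} Let $f$ attain the maximum in \eqref{dual}. A segment consists of $q^2$ blocks of length $N$. The values of $f$ on the blocks of $X$ depend only on the increments inside the blocks. They are therefore i.i.d., and their variance is at most $1/4$. The same is true for $X'$. By the Lipschitz property of $f$, the average of $\min(1,|X_t-X_t'|)$ over the segment is at least the difference of the two block averages of $f$. So it is at least $w-\eta$, where $\eta\ge0$ is random and $\E\eta\le1/q$. This holds pathwise, and on a separated segment the average equals one. Hence
\begin{equation}\label{short}
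\E\,d(X,X')\ge\pi+(1-\pi)w-1/q .
\end{equation}

\emph{Long scales.} On a segment that is not separated, $|X_t-X_t'|$ is at most one plus the oscillations of $X$ and $X'$ over the segment. By Doob's inequality this bound has expectation at most $1+4(1+e)\sqrt\ell\le16\sqrt\ell$. Let $h=\ell q^2$, so that $N'=Nh$. Restrict $(X,X')/\sqrt h$ to a residue class modulo $h$. The result is a pair allowed in the definition of $w_N(s)$. Averaging over the $h$ classes gives
$$
w\le\frac1{N'}\sum_{t=1}^{N'}\E\min\bigl(1,|X_t-X_t'|/\sqrt h\bigr)\le\pi+16/q .
$$
Together with \eqref{short}, this yields
$$
1-\E\,d(X,X')\le(1-\pi)(1-w)+1/q\le(1-w)^2+17/q.\qedhere
$$
\end{proof}

\begin{Th}
For $N\ge2$ and $0<s\le1$,
$$
c\min(1,s\ln N)\le w_N(s)\le\bar d_N(s)\le C\min(1,s\ln N).
$$
Moreover, there is an absolute constant $C_*\ge1$ such that $w_N(s)\ge1/8$ whenever $s\ln N\ge C_*$.
\end{Th}

\begin{proof}
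The upper bound is \eqref{rwup}. Lemma 2.4 with $q=\lceil17/x^2\rceil$ gives the following doubling step: if $w_N(s)\ge x>0$, then for some $N'$
\begin{equation}\label{dbl}
w_{N'}(s)\ge2x(1-x),\qquad \ln N'\le2\ln N+4\ln(18/x^2).
\end{equation}
Iterating \eqref{dbl} with a fixed small $s$ would lose a factor $\ln(1/s)$. We avoid this by decreasing $s$ gradually.

Write $s=4^{-k}s_0$ with $s_0\in(1/4,1]$, and put $s_j=4^{-j}s_0$ and $N_0=2$. By \eqref{base}, $w_{N_0}(s_0)\ge b_0$. Suppose $w_{N_j}(s_j)\ge b_j$. Then \eqref{sub} and \eqref{dbl} give $N_{j+1}$ with
$$
w_{N_{j+1}}(s_{j+1})\ge b_{j+1}:=2x_j(1-x_j),\qquad x_j:=e^{-s_j}b_j/4 .
$$
We have $b_j\le2^{-j}$, and hence $2^jb_j=b_0\prod_{i<j}e^{-s_i}(1-x_i)\ge c$. So $\ln N_{j+1}\le2\ln N_j+C(j+1)$, which gives $\ln N_j\le C2^j$. At $j=k$ we obtain
$$
w_{N_k}(s)\ge b_k\ge c2^{-k},\qquad \ln N_k\le C2^k .
$$

Now keep $s$ fixed, and iterate \eqref{dbl} from $x=b_k$ until $x\ge1/4$. Each step multiplies $x$ by $2(1-x)\ge3/2$. The values $x<1/4$ that occur therefore sum to at most $3/4$, and the product of the factors $1-x$ is at least $1/4$. So there are at most $k+C$ steps. Each replaces $\ln N$ by at most $2\ln N+C(k+1)$. We end with $w_N(s)\ge1/4$ and $\ln N\le C4^k\le C/s$. By \eqref{mon}, the last assertion of the theorem follows.

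Finally, let $s\ln N<C_*$. Take the least $j\ge0$ with $s'=4^js\ge\min(1/4,C_*/\ln N)$. Then $s'\le\min(1,4C_*/\ln N)$. Also $w_N(s')\ge c$, either by the assertion just proved or by \eqref{mon} and \eqref{base}. Applying \eqref{sub} $j$ times gives $w_N(s)\ge cs/s'\ge cs\ln N$.
\end{proof}

\subsection{A test for $H_0$ with a logarithmic gain}

In this subsection only Condition (i) is assumed. Put $\gamma_n=\gamma n^{-1/2}$.

We first turn Theorem 2.2 into a smooth function. Let $\ln N\ge C_*$ and $s=C_*/\ln N$. Take a maximizer in \eqref{dual}, convolve it with the law of a standard normal vector divided by $32$, and subtract the value at zero. Call the result $f$. It lies in $\mathcal F_N$. The convolution changes the function by at most $1/32$, so
\begin{equation}\label{gap}
\phi_f(s)-\phi_f(0)\ge1/16 .
\end{equation}
Define
\begin{equation}\label{FN}
F_N(x)=\frac1s\int_0^sf(e^ux)\,du .
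\end{equation}

Call a function $F$ on $\R^J$ \emph{admissible} if it has three properties. It is invariant under a common shift of the coordinates. A change of one coordinate changes it by at most $1/J$. Its derivatives of orders $1,2,3$, as multilinear forms on Euclidean space, are bounded by a fixed absolute constant. The function $F_N$ is admissible with $J=N$; the derivative bounds follow by differentiating the Gaussian kernel along unit vectors, since functions in $\mathcal F_N$ are bounded by one. The function $\frac14\cos(x_2-x_1)$ is admissible with $J=2$.

For an admissible $F$ and an even step $M$ with $JM\le n/2$, put
\begin{equation}\label{T}
T(y)=\frac1{n'}\sum_{t=0}^{n'-1}F\Bigl(\frac{y_{t+M}}{\sqrt M},\frac{y_{t+2M}}{\sqrt M},\dots,\frac{y_{t+JM}}{\sqrt M}\Bigr),\qquad n'=n-JM+1 .
\end{equation}

\begin{Lemma}
For symmetric $G$, the mean $\E T(v)$ depends only on $b=|\beta|$ and $G$. Denote it by $Q_T(b,G)$. Then:

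(a) $|T(y)-T(v)|\le2\gamma_n$ for every contamination of intensity $\gamma$;

(b) $\operatorname{Var}T(v)\le CJ^3M/n$ for $G=G_0$ and for $G=A$;

(c) $|\partial_bQ_T(b,G_0)|\le CJ^3M$ for $0\le b<1$;

(d) $|Q_T(b,A)-Q_T(b,G_\sigma)|\le CrJ^{5/2}M^{-1/2}$.
\end{Lemma}

\begin{proof}
Each observation enters at most $J$ terms of \eqref{T}, which proves (a).

By shift invariance, the term of $T(v)$ with index $t$ is $F(Y_t)$, where
$$
Y_t=M^{-1/2}(v_{t+jM}-v_t)_{j=1}^J=\sum_{i\le JM}\bm c_i(\beta)\e_{t+i}.
$$
The $j$th coordinate of $\sqrt M\bm c_i(\beta)$ equals $\beta^{jM-i}$ for $1\le i\le jM$, equals $(\beta^{jM}-1)\beta^{-i}$ for $i\le0$, and is zero otherwise. Since $M$ is even, $\bm c_i(-\beta)=(-1)^i\bm c_i(\beta)$. So the law of $Y_t$ depends only on $b$ and $G$.

Let $\theta=1-b$, and let a dot denote $\partial_b$. For $1\le i\le JM$ we have $|\bm c_i|\le\sqrt{J/M}$ and $|\dot{\bm c}_i|\le JM\sqrt{J/M}$. For $k\ge0$,
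$$
|\bm c_{-k}|\le\sqrt{J/M}\,\min(1,JM\theta)\,b^k,\qquad |\dot{\bm c}_{-k}|\le JM\sqrt{J/M}\,(b^k+\theta kb^{k-1}).
$$
Consequently, uniformly in $b$,
\begin{equation}\label{coef}
\sum|\bm c_i|\le2J^{3/2}M^{1/2},\qquad \sum|\bm c_i|^3\le2J^{5/2}M^{-1/2},\qquad \sum|\bm c_i||\dot{\bm c}_i|\le3J^3M .
\end{equation}

As a function of $\e_k$, the statistic $T(v)$ is Lipschitz with constant $l_k=(C/n')\sum_t|\bm c_{k-t}|$. The Efron--Stein inequality bounds its variance by $C\sum l_k^2\le C(\sum|\bm c_i|)^2/n'$. This is (b).

Write $Y=Y_0$. Since $\e_i$ is centered and independent of $Y-\bm c_i\e_i$,
$$
\partial_bQ_T(b,G_0)=\sum_i\E\,\e_i\,[\nabla F(Y)-\nabla F(Y-\bm c_i\e_i)]^T\dot{\bm c}_i ,
$$
and (c) follows from \eqref{coef}. For (d), replace the innovations one at a time. By \eqref{zeta}, the $i$th replacement changes $\E F(Y)$ by at most $Cr|\bm c_i|^3$.
\end{proof}

For a power of two $N\ge e^{C_*}$ we use two statistics of the form \eqref{T}. The first, $T_N$, has $F=F_N$ and $M=N^6$; it reacts to the variance. The second, $U_N$, has $F=\frac14\cos(x_2-x_1)$ and $M=N^{10}$; it locates $|\beta|$.

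\begin{Lemma}
Let $\tau\ne0$. There are constants $N_*$ and $c_1$ such that, if $N\ge N_*$, $r\ln N\le c_1$ and $1-N^{-10}\le b<1$, then
\begin{align}
|Q_{T_N}(b,A)-Q_{T_N}(b,G_0)|&\ge cr\ln N,\label{sig}\\
|Q_{U_N}(b,A)-Q_{U_N}(b,G_0)|&\le Cr,\label{U1}\\
|Q_{U_N}(b',G_0)-Q_{U_N}(b,G_0)|&\ge c\min(1,N^{10}|b'-b|)\quad\text{for all }0\le b'<1.\label{U2}
\end{align}
\end{Lemma}

\begin{proof}
First take $J=N$, $M=N^6$ and $G=G_0$. Since $\theta\le N^{-10}$,
$$
\sum|\bm c_i(b)-\bm c_i(1)|^2\le N^4M^2\theta^2+N^3M\theta\le2/N .
$$
With standard normal innovations, $\sum\bm c_i(1)\e_i$ has the law of $S$. Lindeberg's replacement, with the bound $\sum|\bm c_i|^3\le2N^{-1/2}$ from \eqref{coef}, therefore gives
$$
|\E f(e^uY)-\phi_f(u)|\le CN^{-1/2},\qquad |u|\le2 .
$$
By \eqref{FN},
$$
Q_{T_N}(b,G_\sigma)-Q_{T_N}(b,G_0)=\frac1s\int_0^{\ln\sigma}\bigl[\E f(e^{u+s}Y)-\E f(e^uY)\bigr]\,du .
$$
By \eqref{gap} and \eqref{lip}, the integrand is at least $1/16-Cr\ln N-CN^{-1/2}$. This exceeds $1/32$ for small $c_1$ and large $N_*$. So the difference is at least $cr\ln N$ in absolute value. By Lemma 2.5(d), passing from $G_\sigma$ to $A$ changes it by at most $CrN^{-1/2}$. This proves \eqref{sig}.

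Now let $M=N^{10}$. Let $a_i$ be the coefficients of $(v_M-v_0)/\sqrt M$, that is, the $\bm c_i$ for $J=1$. Then $4Q_{U_N}(b,G)=\E\cos\sum a_i\e_i$, and
$$
V(b):=\sum a_i^2=\frac{2(1-b^M)}{M(1-b^2)}=\frac2M\sum_{j=0}^{M/2-1}b^{2j}\le1 .
$$
Hence $|Q_{U_N}(b,G_\sigma)-Q_{U_N}(b,G_0)|\le|\sigma-1|$, and Lemma 2.5(d) gives \eqref{U1}.

For $\e_1\sim G_0$, the function $\psi(x)=-\ln\E\cos(x\e_1)$ satisfies $\psi'(x)=x+O(x^2)$ near zero. Put $\Psi=-\ln(4Q_{U_N}(\cdot,G_0))=\sum\psi(a_i)$. By \eqref{coef} and $|a_i|\le M^{-1/2}$, uniformly on $[0,1)$,
$$
\Psi=V/2+O(M^{-1/2}),\qquad \Psi'=V'/2+O(M^{1/2}).
$$
The function $V$ is increasing, and $V'\ge cM$ on $[1-2/M,1)$. Let $M$ be large. If $b'\ge1-2/M$, the second relation gives $|\Psi(b')-\Psi(b)|\ge cM|b'-b|$. If $b'<1-2/M$, the first gives $\Psi(b)-\Psi(b')\ge c$. Since $\Psi$ is bounded, \eqref{U2} follows.
\end{proof}

Let $\mathcal T$ consist of the statistics $T_N$ and $U_N$ for all powers of two $N$ with $e^{C_*}\le N\le\gamma^{1/10}$. When $\gamma\le\sqrt n$, all of them satisfy $JM\le n/2$. We reject $H_0$ if
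\begin{equation}\label{test}
\inf_{0\le b<1}\ \max_{T\in\mathcal T}\,|T(y)-Q_T(b,G_0)|>3\gamma_n .
\end{equation}
If $\mathcal T$ is empty, we accept. The test depends only on $n$, $\gamma$ and $G_0$.

\begin{Th}
Let Condition (i) hold and $\tau\ne0$. There are constants $c_0,C_0>0$, depending only on $G_0$ and $H$, such that the following holds for $1\le\gamma\le c_0\sqrt n$, all $|\beta|<1$, all $\nu$ and all contaminations of intensity $\gamma$.

(a) Under $H_0$, the test \eqref{test} rejects with probability at most $C_0/\gamma$.

(b) Under $H_{1n}(\rho)$, it rejects with probability at least $1-C_0/\gamma$, provided that
$$
\Lambda\ge C_0,\qquad C_0\,\gamma/\Lambda\le\rho\le c_0\sqrt n .
$$
\end{Th}

\begin{proof}
Let $b=|\beta|$, and let $G$ be the true law, $G_0$ or $A$. By Lemma 2.5(a), (b) and Chebyshev's inequality, the event
\begin{equation}\label{good}
\max_{T\in\mathcal T}|T(y)-Q_T(b,G)|\le3\gamma_n
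\end{equation}
fails with probability at most $C\gamma^{-2}\sum_NN^{10}\le C/\gamma$. This proves (a).

For (b), suppose that \eqref{good} holds with $G=A$ and that the test accepts. Then, for some $b'\in[0,1)$,
\begin{equation}\label{acc}
|Q_T(b',G_0)-Q_T(b,A)|\le7\gamma_n\qquad\text{for all }T\in\mathcal T .
\end{equation}
Let $N$ be the largest power of two with $\ln N\le\min(\Lambda/10,\,c_1/r)$. By taking $C_0$ large and $c_0$ small, we make $N$ exceed any given constant. Then $T_N,U_N\in\mathcal T$, Lemma 2.6 applies, and $r\ln N\ge c\min(r\Lambda,1)$.

Use \eqref{acc} for $U_N$. By \eqref{U1} and \eqref{U2},
$$
\min(1,N^{10}|b'-b|)\le C(\gamma_n+r).
$$
The right side is less than one for small $c_0$, so $|b'-b|\le C(\gamma_n+r)N^{-10}$.

Next use \eqref{acc} for $T_N$. By \eqref{sig} and Lemma 2.5(c), in which $J^3M=N^9$,
$$
cr\ln N\le7\gamma_n+C(\gamma_n+r)/N .
$$
For large $N$ this gives $\min(r\Lambda,1)\le C'\gamma_n$, where $C'$ does not depend on $c_0$ or $C_0$. If $c_0<1/C'$, it follows that $\rho\Lambda\le C'\gamma$. This is impossible when $C_0>C'$. Hence the test rejects on the event \eqref{good}.
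\end{proof}

\subsection{The Pearson test and the detection boundary}

We return to the asymptotics of \cite{B1}, where $\gamma,\rho,\beta,\nu$ are fixed and $n\to\infty$. We also adopt the smoothness assumption of that paper.

\medskip
{\bf Condition (iii).} $G_0$ and $H$ have bounded second derivatives.
\medskip

Take $0=x_0<\dots<x_m=\infty$, $m\ge2$, and the cells $I_j=(-x_j,-x_{j-1}]\cup(x_{j-1},x_j]$. Let $p_j^0>0$ and $p_j^H$ be their probabilities under $G_0$ and $H$. Put $a^2=\sum(p_j^H-p_j^0)^2/p_j^0$. If $H\ne G_0$, then by symmetry and continuity two cells can be chosen with $a>0$.

Let $\mu=\nu/(1-\beta)$ and $u_t=v_t-\mu$. Define $\hat\mu$, $\hat u_t=y_t-\hat\mu$ and $\hat\beta$ by
$$
\sum_{t=0}^n\arctan(y_t-\hat\mu)=0,\qquad \sum_{t=1}^n\arctan(\hat u_{t-1})\arctan(\hat u_t-\hat\beta\hat u_{t-1})=0 .
$$
These estimators are $n^{1/2}$-consistent under $H_{1n}(\rho)$, uniformly over \eqref{cont}. Indeed, both sums are nonincreasing in the unknown. For clean data and true parameters they are centered, by symmetry, and have variance $O(n)$, by the Efron--Stein inequality. Within distance one of the true values, the derivatives of the clean sums are at most
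$$
-\sum\frac1{1+(|u_t|+1)^2}\qquad\text{and}\qquad-\sum\frac{u_{t-1}\arctan u_{t-1}}{1+(|\e_t|+|u_{t-1}|)^2}.
$$
Divided by $n$, these bounds tend in probability to negative constants, by the same variance estimate. In these neighborhoods the outliers change each sum by $O(\sqrt n)$. This proves the claim for $\hat\mu$. Replacing $\mu$ by $\hat\mu$ then changes the second sum by $O_P(\sqrt n)$, and the claim for $\hat\beta$ follows.

Let $\hat\nu_j$ be the number of residuals $\hat u_t-\hat\beta\hat u_{t-1}$ in $I_j$. The symmetrized Pearson statistic is $\hat\chi_n^2=\sum(\hat\nu_j-np_j^0)^2/(np_j^0)$.

We use Theorem 2.2 of \cite{B1}. In the independent scheme with intensity $\gamma'\ge0$, under Conditions (i) and (iii), it states that the d.f.\ of $\hat\chi_n^2$ converges uniformly to the noncentral chi-square d.f.\ with $m-1$ degrees of freedom and noncentrality
\begin{equation}\label{nc}
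\sum_j\frac{[\rho(p_j^H-p_j^0)+\gamma'\delta_j]^2}{p_j^0},\qquad
\delta_j=\Prob(\e+\xi\in I_j)+\Prob(\e-\beta\xi\in I_j)-2p_j^0 .
\end{equation}
Here $\e\sim G_0$ and $\xi\sim\Pi$ are independent. The estimators may be any $n^{1/2}$-consistent random variables, because the underlying expansion \cite[Theorem 2.1]{B1} is uniform in the local parameters.

\begin{Th}
Let Conditions (i) and (iii) hold, and let $\gamma>0$ and $0<\alpha<1$. Let $q_\alpha^2$ be the $(1-\alpha)$-quantile of $\chi^2_{m-1}$, and $K=(8/\min_jp_j^0)^{1/2}$.

(a) Uniformly over contaminations of intensity $\gamma$, the test $\hat\chi_n>q_\alpha+K\gamma$ has asymptotic level at most $\alpha$ and asymptotic power at least $\Phi(a\rho-q_\alpha-2K\gamma)$, where $\Phi$ is the standard normal d.f.

(b) If $a\rho\le\gamma\sqrt{p_1^0}/4$, then for any critical values $k_n$ the worst-case power of the test $\hat\chi_n>k_n$ exceeds its worst-case level by at most $o(1)$.
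\end{Th}

\begin{proof}
Let $\tilde\chi_n^2$ be computed from the clean sample with the same $\hat\mu,\hat\beta$. Its limit law has noncentrality $a^2\rho^2$. The two sets of residuals differ in at most $2\gamma\sqrt n$ places, so $|\hat\chi_n-\tilde\chi_n|\le K\gamma$. This gives (a).

For (b), take under $H_0$ the independent scheme with $\gamma'=\gamma/2$ and a constant $\xi$ so large that $\delta_1\le-p_1^0/2$. It satisfies \eqref{cont} with probability tending to one. The noncentrality \eqref{nc} is at least $\gamma^2p_1^0/16$. This is no less than $a^2\rho^2$, its value under the uncontaminated alternative.
\end{proof}

Fix $0<\alpha<1/2$. Consider sequences of tests whose asymptotic level is at most $\alpha$ for every value of the autoregression parameters, uniformly over contaminations of intensity $\gamma$. Let $\rho^*(\gamma,\beta)$ be the infimum of those $\rho$ for which some such sequence has asymptotic power at least $1-\alpha$ under $H_{1n}(\rho)$ at the given $\beta$, for every $\nu$ and uniformly over the same contaminations.

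\begin{Corollary}
Let Conditions (i)--(iii) hold and $H\ne G_0$. There are $c,C>0$, depending only on $G_0$, $H$ and $\alpha$, such that for all $\gamma\ge1$ and $|\beta|<1$
$$
\frac{c\,\gamma}{1+|\tau|\Lambda}\le\rho^*(\gamma,\beta)\le\frac{C\,\gamma}{1+|\tau|\Lambda}.
$$
\end{Corollary}

\begin{proof}
By Theorem 2.1, detection requires \eqref{low} to be at least $1-2\alpha$. This is the lower bound. If $\tau\ne0$ and $\Lambda\ge\max(C_0,\ln(C_0/\alpha))$, then $C_0/\gamma\le\alpha$, and Theorem 2.3 gives the upper bound. In the remaining cases $|\tau|\Lambda$ is bounded, and Theorem 2.4(a) gives it.
\end{proof}

By Theorem 2.4, the symmetrized Pearson test with $a>0$ needs $\rho\asymp\gamma$ for every $\beta$ and $\gamma\ge1$. Its order is thus optimal uniformly in $\gamma$ and $\beta$ exactly when $H$ and $G_0$ have equal variances. Otherwise it loses a factor of order $1+\Lambda$, and no more.

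Theorems 2.1 and 2.3 also allow $\gamma$ and $\beta$ to vary with $n$. Under Conditions (i)--(ii) this has two consequences. First, the proportion $n^{-1/2}$ of arbitrary outliers cannot be raised against the alternatives of \cite{B1}. If $\rho$ is bounded and $\gamma\to\infty$, then \eqref{low} tends to zero uniformly in $\beta$.

Second, let a fixed fraction $\epsilon\in(0,c_0]$ of the sample be replaced, and let $1-|\beta|\le n^{-\kappa}$ for some $\kappa>0$. If $\tau\ne0$, every weight $r$ between $C_\kappa\epsilon/\ln n$ and $c_0$ is detected with error probabilities tending to zero, while no test detects $r=o(1/\ln n)$. If $\tau=0$, or if $\beta$ is fixed instead, no test detects any weight $r\to0$.

\end{document}
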